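\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\setlist{topsep=4pt,itemsep=3pt,parsep=0pt}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\rob}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
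\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{The Exact Joint Action Space Dependence of Distributionally Robust Multi-Agent Reinforcement Learning with Trembling Hands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a distributionally robust Markov game, each of $m$ players guards against an uncertainty set attached to every state and joint action. For total-variation (TV) balls, it was recently shown that a robust coarse correlated equilibrium can be learned without the curse of multiagency, by sampling the same joint action many times. We determine what happens when joint actions cannot be repeated at will, because each player independently executes a random action with a small probability. Nominal games remain learnable at polynomial cost under such trembles. For robust games we prove a dichotomy over all uncertainty sets with a closed convex graph. If nature only post-processes the nominal successor, as under contamination, the sample complexity is polynomial. For every other set, including TV, Kullback--Leibler, $\chi^2$, and $1$-Wasserstein balls, any fixed tremble rate in $(0,1)$ makes it exponential in $m$. This holds at constant accuracy, even for an adaptive centralized learner that observes the executed actions. We also find the exponent. For two-stage games, and outside a countable set of accuracies, the sample complexity is $\exp(m\frac{k-1}{k}\mathsf H_k)$ up to polynomial factors. Here $\mathsf H_k$ is the R\'enyi entropy of one player's tremble, and $k$ is the least degree of a polynomial that approximates the robust backup well enough. For TV balls and accuracy $\varepsilon$, this degree is $\Theta(1/\varepsilon)$.
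\end{abstract}

\section{Introduction}\label{sec:intro}

A robust Markov decision process protects a policy against model error by scoring it under the least favorable transition kernel near a nominal one~\cite{iyengar,nilim}. Robust Markov games give this criterion to each of $m$ interacting players~\cite{kardes,shi-sample}. In the standard $(s,a)$-rectangular model, every stage, state, and joint action has a nominal next-state distribution, called a \emph{row}, and every row has its own uncertainty set. The usual learning target is a robust coarse correlated equilibrium (CCE).

If player~$i$ has $A_i$ actions, there are $\prod_iA_i$ rows per stage and state. A central question is whether a learner has to pay for this exponential number, a cost known as the curse of multiagency. In nominal games it does not~\cite{jin,song,li}. In robust games the first bounds did pay for it~\cite{shi-sample}, and the bounds that did not either restricted the radius~\cite{ma} or replaced the TV balls around the rows by other sets~\cite{jiao,shi-breaking}. Wang~\cite{wang} recently removed the curse for the unmodified TV model. With a generative model, $S$ states, horizon $H$, and $A_*\coloneqq\max_iA_i$, that algorithm uses a number of samples polynomial in $S$, $A_*$, $H$, $1/\varepsilon$, and $\log m$.

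The algorithm asks something of the players that nominal algorithms do not: all of them must reproduce one joint action many times. In a large system this rarely happens, because actuators slip and learners explore. The classical model of such noise is Selten's trembling hand~\cite{selten}, in which each player independently replaces its intended action by a random one with probability $\eta$. In a nominal game, trembles can be absorbed into the kernel and the rewards, so the known algorithms apply unchanged. We ask whether robust games tolerate them too, and if not, what they cost.

A small example shows what can go wrong. Let two next states be worth $0$ and $1$, and let the TV radius be $1/2$. One action of player~1 selects the next state by a fair coin, so its worst-case value is $0$. The other selects it deterministically, through a fixed but random-looking function of the opponents' executed actions, so its worst-case value is about $1/4$ on average. These are the numbers with which Wang illustrates that the robust backup does not commute with averaging. Until some joint action has been executed twice, the two actions generate indistinguishable data. Two quantities therefore matter: the number of repetitions that a given accuracy requires, and the cost of producing them.

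\textbf{Main result.}
We determine both. Let $\nu_i$ be the law of the action that player~$i$ executes for a fixed intention, and define
\[
 \Gamma_k\coloneqq\prod_{i=1}^m\|\nu_i\|_k^{-1}.
\]
Let $E_k$ be the error of the best degree-$k$ polynomial approximation of the robust backup as a function of the row, and let $\theta\coloneqq\max_i(1-\eta_i)(1-1/A_i)$, where $\eta_i$ is the tremble rate of player~$i$. For two-stage games, the number of samples needed to learn an $\varepsilon$-robust CCE of the trembling game is
\[
 \Gamma_k\qquad\text{whenever}\qquad 2\theta E_k<\varepsilon<2\theta E_{k-1},
\]
up to factors polynomial in $m$ and $A_*$ (Corollary~\ref{cor:rate}). The underlying upper and lower bounds hold at every horizon (Theorem~\ref{thm:main}). Without trembles, $\Gamma_k=1$. A player who acts uniformly at random contributes the factor $A_i^{1-1/k}$. The formula thus connects the curse-free bound of~\cite{wang} with the joint-action bound of~\cite{shi-sample}.

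Since $\Gamma_1=1$ while $\Gamma_2\ge\exp(\frac14\sum_i\eta_i)$, a dichotomy follows (Theorem~\ref{thm:dichotomy}). The curse can be avoided under trembles exactly when nature acts by post-processing the nominal successor. Among $f$-divergence balls, only the contamination sets have this form. The exponential lower bound persists if trembles affect only the sampling and the output is judged by the unperturbed criterion of~\cite{shi-sample,wang}. For TV balls of radius $\rho\le1/2$, every subexponential learner has a worst-case gap of order $\min\{\rho H^2,H\}$ in the trembling game. This order is already attained by ignoring robustness (Theorem~\ref{thm:tv}). Table~\ref{tab:comparison} summarizes the comparison.

\begin{table}[t]
\centering
\caption{Dependence on the action sets of the number of samples needed to learn a robust CCE with $(s,a)$-rectangular uncertainty, up to logarithmic factors. The last row is for $H=2$ and $2\theta E_k<\varepsilon<2\theta E_{k-1}$, and it also omits factors polynomial in $m$ and $A_*$.}
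\label{tab:comparison}
\smallskip
{\small
\begin{tabular}{@{}lllll@{}}
\toprule
Reference & Execution & Uncertainty set & Dependence & Bound\\
\midrule
Shi et al.~\cite{shi-sample} & exact & TV & $\prod_iA_i$ & upper\\
Jiao and Li~\cite{jiao} & exact & contamination & $\sum_iA_i$ & upper\\
Wang~\cite{wang} & exact & TV & $A_*$ & upper\\
This paper & trembling & post-processing & $A_*$ & upper\\
This paper & trembling & all other convex-graph sets & $\Gamma_k$ & upper and lower\\
\bottomrule
\end{tabular}}
\end{table}

\textbf{Overview of the approach.}
A learner who keeps intending the same joint action sees a $k$-fold repetition after about $\Gamma_k$ queries. However, the repeated action has atypically few trembles, so it says little about the payoff. Our algorithm deliberately aims at a perturbed joint action, chosen so that the repeated action has \emph{exactly} the law of the trembled target. Its $k$ successors give an unbiased estimate of any degree-$k$ polynomial of the row. Conversely, we prove that no adaptive choice of intentions produces a $k$-fold repetition much earlier. Until one occurs, the learner sees only $k-1$ moments of the rows, and these leave the payoffs uncertain by $2E_{k-1}$.

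\subsection{Related work}

\textbf{Robust Markov games.}
The closest work is~\cite{wang}. We take from it the backward recursion with one shared batch per round, its form of the implicit-exploration regret bound of Neu~\cite{neu}, and its tail formula for the TV backup. Jiao and Li~\cite{jiao} break the curse for contamination sets, and Wang points out that their backup is affine in the row. Our dichotomy shows that this property is also necessary once actions are noisy. The decentralized guarantees of Ma et al.~\cite{ma} require small uncertainty sets. The policy-dependent sets of~\cite{shi-breaking,gai} are centered at averaged rows and lie outside our classification. The generative-model lower bounds of~\cite{shi-sample,jiao} are linear in $A_*$. We are not aware of earlier sample complexity bounds for robust games with execution noise.

\textbf{Polynomial approximation and collisions.}
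The duality between moment matching and best polynomial approximation is a standard tool in functional estimation~\cite{lepski,cai,wu}. It governs what can be learned about a population of coins that are each tossed $k$ times~\cite{tian}. Thresholds of the form $n^{1-1/k}$ for $k$-fold collisions among independent samples are also well known~\cite{rrss,acharya}. In our problem the learner steers the sampling distribution, and this changes the exponent. The new ingredients are the exact repetition sampler, the collision bound for adaptive queries, and a penalty that makes the accuracy thresholds of the two bounds coincide.

\textbf{Level sets of the backup.}
Our three-state example for TV balls uses the nonconvexity of level sets that prevents conditional value-at-risk from being elicitable~\cite{gneiting}. Its extension to more repetitions adapts the argument of Minsky and Papert~\cite{minsky} for the intersection of two halfspaces.

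\section{Problem formulation}\label{sec:model}

\textbf{Notation.}
The simplex over a finite set $\mathcal X$ is $\Delta(\mathcal X)$, and $\delta_x$ is the point mass at $x$. We put $[n]\coloneqq\{1,\dots,n\}$ and $x_+\coloneqq\max\{x,0\}$. A scalar added to a vector is added to each entry. The symbol $\widetilde O$ suppresses logarithms of $m$, $S$, $A_*$, $H$, and $1/\delta$.

\subsection{Robust Markov games with a trembling generative model}

The game has $m$ players, a state space $\cS$ of size $S\ge2$, and $H\ge2$ stages. Player~$i$ has an action set $\cA_i$ of size $A_i\ge2$, and $\cA\coloneqq\prod_i\cA_i$. When the joint action $y$ is executed at $(h,s)$, player~$i$ earns a known reward $r_{i,h}(s,y)\in[0,1]$. The unknown nominal row is $P_h(\cdot\mid s,y)$.

Nature may replace each nominal row $p$ by any element of a set $\cU(p)\subseteq\Delta(\cS)$. Throughout, we assume that $p\in\cU(p)$ and that the graph $\{(p,q):q\in\cU(p)\}$ is closed and convex. This covers the balls of every jointly convex, lower semicontinuous divergence, and in particular $f$-divergence and Wasserstein balls. All players use the same known map $\cU$. The \emph{robust backup} is
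\[
 \rob(p,u)\coloneqq\min_{q\in\cU(p)}\sum_sq(s)u(s).
\]
As a function of $u$, it is monotone and positively homogeneous, and $\rob(p,u+c)=\rob(p,u)+c$.

Player~$i$ has a known \emph{tremble rate} $\eta_i\in[0,1]$. When the joint action $a$ is intended, the executed joint action has law
\[
 K(y\mid a)\coloneqq\prod_{i=1}^mK_i(y_i\mid a_i),\qquad
 K_i(y_i\mid a_i)\coloneqq(1-\eta_i)\ind{y_i=a_i}+\frac{\eta_i}{A_i}.
\]
A query $(h,s,a)$ returns both $y\sim K(\cdot\mid a)$ and a successor $X\sim P_h(\cdot\mid s,y)$, drawn with fresh randomness. A single learner chooses all queries adaptively. When every $\eta_i$ is zero, this is the usual generative model.

\subsection{Robust values and the learning goal}

A Markov policy $\pi$ recommends an intended joint action $a\sim\pi_h(\cdot\mid s)\in\Delta(\cA)$. For a continuation vector $v$, put
\[
 Q_{i,h}[v](s,a)\coloneqq\sum_yK(y\mid a)\bigl[r_{i,h}(s,y)+\rob(P_h(\cdot\mid s,y),v)\bigr].
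\]
We define the values of obeying and of the best coarse deviation by the robust Bellman equations, starting from zero at stage $H+1$:
\[
 V^\pi_{i,h}(s)\coloneqq\E_{a\sim\pi_h(\cdot\mid s)}Q_{i,h}[V^\pi_{i,h+1}](s,a),\qquad
 V^\dagger_{i,h}(s)\coloneqq\max_{b\in\cA_i}\E_{a\sim\pi_h(\cdot\mid s)}Q_{i,h}[V^\dagger_{i,h+1}](s,(b,a_{-i})).
\]

\begin{definition}[Gaps and sample complexity]
The robust CCE gap in the trembling game is $\Gap_\eta(\pi)\coloneqq\max_{i,s}(V^\dagger_{i,1}(s)-V^\pi_{i,1}(s))_+$. The unperturbed gap $\Gap_0(\pi)$ is defined in the same way with $K$ replaced by the identity. Given $\cS$, $\cU$, $H$, and $(A_i,\eta_i)_{i\in[m]}$, let $N_\eta(\varepsilon)$ be the least $N\ge1$ such that some learner with at most $N$ trembling queries has $\E\Gap_\eta\le\varepsilon$ on every game. Define $N_0(\varepsilon)$ likewise for $\Gap_0$, still with trembling queries.
\end{definition}

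For TV balls, $\Gap_0$ is the criterion of~\cite{shi-sample,wang}; see~\cite[Lemma~2.1]{wang}.

\subsection{Two sequences that govern the rate}

The \emph{repetition costs} are
\[
 \Gamma_k\coloneqq\|K(\cdot\mid a)\|_k^{-1}
 =\prod_{i=1}^m\Bigl[\Bigl(1-\eta_i+\frac{\eta_i}{A_i}\Bigr)^k+(A_i-1)\Bigl(\frac{\eta_i}{A_i}\Bigr)^k\Bigr]^{-1/k},
 \qquad \Gamma_\infty\coloneqq K(a\mid a)^{-1}.
\]
They do not depend on $a$. We have $\Gamma_1=1$ and
\begin{equation}\label{eq:chain}
 \exp\Bigl(\frac14\sum_i\eta_i\Bigr)\le\Gamma_\infty^{1/2}\le\Gamma_2\le\Gamma_3\le\dots\le\Gamma_\infty\le\prod_iA_i^{\eta_i}.
\end{equation}
This follows from the monotonicity of norms, from $\|\nu\|_2^2\le\|\nu\|_\infty$ for a distribution $\nu$, and from $A^{-\eta}\le1-\eta+\eta/A\le e^{-\eta/2}$. The \emph{approximation errors} are
\[
 E_k\coloneqq\max_{u\in[0,1]^{\cS}}\ \min_{\deg f\le k}\ \max_{p\in\Delta(\cS)}|f(p)-\rob(p,u)|,
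\]
where $f$ ranges over polynomials in the entries of $p$. They tend to zero (Lemma~\ref{lem:approx}). Finally, we set
\[
 \theta\coloneqq\max_i(1-\eta_i)(1-1/A_i),\qquad \Lambda_k\coloneqq3\log(k|\cA|).
\]

\section{Algorithm and main results}\label{sec:results}

\subsection{Repeating a trembled action}

Algorithm~\ref{alg:repeat} returns an executed action $y\sim K(\cdot\mid a)$ together with $k$ independent successors from its row. It uses the tilted kernel
\[
 K^{[k]}(y\mid c)\coloneqq\bigl(\Gamma_kK(y\mid c)\bigr)^k .
\]
This is again a tremble kernel, with rates at most $\eta_i$. Hence there is a tremble kernel $K'$ such that a step of $K'$ followed by a step of $K^{[k]}$ has law $K$ (Lemma~\ref{lem:repeat}). The learner supplies the noise $K'$ itself.

\begin{algorithm}[!htb]
\caption{$\textsc{Repeat}(h,s,a,k)$}\label{alg:repeat}
\begin{algorithmic}[1]
\State draw $c\sim K'(\cdot\mid a)$, and let $o(y)\coloneqq\frac12K^{[k]}(y\mid c)$
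\Repeat
 \State discard earlier trials, and query $(h,s,c)$ a $\Poi(k\Gamma_k)$ number of times
 \State mark each $y$ that was executed at least $k$ times, independently, with probability
 \Statex \hspace{4em}$\dfrac{o(y)}{1+o(y)}\Big/\Prob\bigl\{\Poi\bigl(k\Gamma_kK(y\mid c)\bigr)\ge k\bigr\}$
\Until{exactly one joint action is marked}
\Ensure the marked joint action $y$ and the first $k$ successors observed with it in the last trial
\end{algorithmic}
\end{algorithm}

\subsection{The local procedure and the backward recursion}

For $\beta\in[0,1]$ and $B\ge1$, a \emph{$(k,\beta,B)$-estimator} is a family of functions $\phi_u:\cS^k\to[-B,B]$, indexed by $u\in[0,1]^{\cS}$, such that
\[
 \bigl|\E_{X\sim p^{\otimes k}}\phi_u(X)-\rob(p,u)\bigr|\le\beta\qquad\text{for every }p\in\Delta(\cS).
\]
There is always one with $\beta=E_k$ and with $B$ depending only on $k$ and $S$ (Lemma~\ref{lem:approx}). Given an estimator and $\xi,\delta\in(0,1)$, set
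\begin{equation}\label{eq:parameters}
 \Lambda\coloneqq\log\frac{5mA_*SH}{\delta},\qquad
 T\coloneqq\Bigl\lceil(96BH^2/\xi)^2A_*\Lambda\Bigr\rceil,\qquad
 \gamma_i\coloneqq\sqrt{\frac{\Lambda}{A_iT}} .
\end{equation}

\begin{algorithm}[!htb]
\caption{Penalized EXP3-IX at a stage $h<H$ and a state $s$}\label{alg:local}
\begin{algorithmic}[1]
\Require continuation vectors $v_i\in[0,L]^{\cS}$, where $L=H-h$; a $(k,\beta,B)$-estimator $\phi$
\State for each $i$, let $x_{i,1}$ be uniform on $\cA_i$ and let $\lambda_i\gets2(1-\eta_i)\beta L$
\For{$t=1,\dots,T$}
 \State draw $a_t\sim x_t\coloneqq\bigotimes_ix_{i,t}$ and let $(y_t,X_t)\gets\textsc{Repeat}(h,s,a_t,k)$
 \For{each player $i$}
  \State $\widehat g_{i,t}\gets r_{i,h}(s,y_t)+L\,\phi_{v_i/L}(X_t)$
  \State $\ell_{i,t}\gets\bigl(BH-\widehat g_{i,t}+\lambda_ix_{i,t}(a_{i,t})\bigr)/(4BH)$
  \State $x_{i,t+1}(b)\propto x_{i,t}(b)\exp\bigl\{-\gamma_i\ell_{i,t}\ind{a_{i,t}=b}/(x_{i,t}(b)+\gamma_i)\bigr\}$
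 \EndFor
\EndFor
\Ensure $\pi_h(\cdot\mid s)\coloneqq\frac1T\sum_tx_t$, and $U_{i,h}(s)\coloneqq\frac1T\sum_t\widehat g_{i,t}$ clipped to $[0,L+1]$
\end{algorithmic}
\end{algorithm}

At stage $H$ the payoffs $Q_{i,H}[0](s,\cdot)$ are known. The learner lets $\pi_H(\cdot\mid s)$ be an exact CCE of this one-shot game and lets $U_{i,H}(s)$ be its payoffs. For $h=H-1,\dots,1$, it then runs Algorithm~\ref{alg:local} at every state with $v_i=U_{i,h+1}$. The penalty $\lambda_ix_{i,t}$ in line~6 makes a player spread its probability over actions that the biased estimator cannot rank. This yields the sharp factor $1-1/A_i$ in $\theta$.

\subsection{Main results}

\begin{theorem}[Upper and lower bounds]\label{thm:main}
The following statements hold for every $\cU$, every $H\ge2$, and all tremble rates.
\begin{enumerate}[label=\textup{(\roman*)}]
\item With a $(k,\beta,B)$-estimator and the parameters~\eqref{eq:parameters}, the output of the algorithm satisfies
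\[
 \Gap_\eta(\pi)\le2(H-1)(H-2+\theta)\,\beta+\xi
\]
with probability at least $1-\delta$. The expected number of queries is at most
\[
 4k\Gamma_kSHT=\widetilde O\bigl(\Gamma_k\cdot kB^2SA_*H^5/\xi^2\bigr).
\]
\item Let $k\ge2$ and $N\ge1$. For every learner with at most $N$ queries, there is a game on which
\[
 \E\Gap_\eta(\pi)\ge2\theta E_{k-1}-3\sqrt{N\Lambda_k/\Gamma_k}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Exact rate]\label{cor:rate}
Let $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $\cS$, $\cU$, $H$, $\theta$, and $\varepsilon$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $H=2$, $k\ge2$, and $2\theta E_k<\varepsilon<2\theta E_{k-1}$, then
\[
 c\,\frac{\Gamma_k}{\log|\cA|}\le N_\eta(\varepsilon)\le C\,\Gamma_k\,A_*\log(mA_*).
\]
If $H=2$ and $\varepsilon>2\theta E_1$, the upper bound holds with $\Gamma_1=1$.
\item For every $H$, both $N_\eta(\varepsilon)$ and $N_0(\varepsilon)$ are at most $C\,\Gamma_\infty A_*\log(mA_*)$.
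\end{enumerate}
\end{corollary}

Suppose that all players have the same number of actions and the same rate $\eta\in(0,1)$. Let $\mathsf H_k\coloneqq\frac1{1-k}\log\sum_{y_1}K_1(y_1\mid a_1)^k$ be the R\'enyi entropy of one tremble. Part~(i) then gives
\[
 \lim_{m\to\infty}\frac{\log N_\eta(\varepsilon)}{m}=\frac{k-1}{k}\,\mathsf H_k
 \qquad\text{for }2\theta E_k<\varepsilon<2\theta E_{k-1}.
\]
The exponent is therefore a step function of the accuracy. If no $E_k$ vanishes, then at every horizon the exponent tends to the min-entropy $\mathsf H_\infty$ as $\varepsilon\to0$, by part~(ii) and Theorem~\ref{thm:main}(ii).

We call $\cU$ a \emph{post-processing} map if
\begin{equation}\label{eq:post}
 \cU(p)=\Bigl\{\sum_sp(s)\,q_s:\ q_s\in\cU(\delta_s)\text{ for all }s\Bigr\}\qquad\text{for every }p .
\end{equation}
In words, the nominal successor $s$ is drawn first, and nature then redraws it from a law in $\cU(\delta_s)$. Let $\pi K$ denote the policy that draws from $\pi$ and then applies the trembles.

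\begin{theorem}[Dichotomy]\label{thm:dichotomy}
The map $\cU$ is a post-processing map if and only if $E_1=0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $E_1=0$, then for all tremble rates and $\varepsilon,\delta\in(0,1)$, an expected number of $\widetilde O(SA_*H^5/\varepsilon^2)$ queries yields, with probability at least $1-\delta$, a policy $\pi$ with
\[
 \Gap_\eta(\pi)\le\varepsilon\qquad\text{and}\qquad\Gap_0(\pi K)\le\varepsilon+H^2\max_i\eta_i .
\]
\item If $E_1>0$, then for every $H\ge2$,
\[
 N_\eta(\theta E_1)\ge\frac{\theta^2E_1^2\,\Gamma_2}{9\Lambda_2},
 \qquad\text{and, if }A_1\ge3/E_1,\qquad
 N_0(E_1/2)\ge\frac{\Gamma_2}{4\Lambda_2\sqrt{A_1}} .
\]
\end{enumerate}
An $f$-divergence ball falls under \textup{(i)} only if it is a contamination set $(1-\tau)p+\tau\Delta(\cS)$ for some $\tau\in[0,1]$. Contamination sets and $\infty$-Wasserstein balls fall under \textup{(i)}. Kullback--Leibler and $\chi^2$ balls of positive radius fall under \textup{(ii)}. So do TV and $1$-Wasserstein balls whose radius is positive and smaller than the diameter.
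\end{theorem}

In the bound on $N_0$, neither the accuracy nor the required number of actions depends on the tremble rates. By~\eqref{eq:chain}, an arbitrarily small constant rate thus separates the two classes exponentially, under the unperturbed criterion as well. For TV balls we can say more.

\begin{theorem}[TV balls]\label{thm:tv}
Let $\cU(p)=\{q:\frac12\|q-p\|_1\le\rho\}$ with $0<\rho<1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textup{(Thresholds.)} For every $S\ge2$, $E_k$ equals the error of the best uniform approximation of $(z-\rho)_+$ on $[0,1]$ by polynomials of degree at most $k$. In particular, $2E_1=\rho(1-\rho)$ and $2kE_k\to\beta_{\mathrm B}\sqrt{\rho(1-\rho)}$, where $\beta_{\mathrm B}\approx0.2802$ is Bernstein's constant.
\item \textup{(Dominant actions.)} Let $S\ge3$. For every $k\ge2$ there is $\Delta_k>0$, depending only on $k$ and $\rho$, such that
\[
 N_0(\Delta_k/4)\ge\Gamma_k/(8\Lambda_k).
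\]
One may take $\Delta_2=\rho(1-\rho)/4$. The bound holds for all action-set sizes, on games in which the only task is to find an action that strictly dominates the others by $\Delta_k$.
\item \textup{(Long horizons.)} Fix $\rho\le1/2$, $S$, $H$, a common number of actions, and a common rate $\eta\in(0,1)$. As $m\to\infty$, every learner with $o(\Gamma_2/m)$ queries has, on some game,
\[
 \E\Gap_\eta(\pi)\ge\frac{\theta}{64}\min\{\rho H^2,H\}-o(1).
\]
\end{enumerate}
\end{theorem}

Part~(iii) is tight up to a constant factor. A TV backup is at most $\rho(\max u-\min u)$ below the nominal one. An exact CCE of the nominal trembling game therefore has a robust gap of at most $\min\{\rho H^2/2,H\}$.

\begin{remark}[Independent exploration]
The lower bounds also restrict algorithms in the noiseless model. Suppose that, given the past and any shared randomness, the players randomize independently and player~$i$ gives every action probability at least $\eta_i/A_i$. Each strategy is then a mixture with weight $\eta_i$ on the uniform law, so the algorithm can be run with trembling queries. The bounds on $N_0$ therefore apply to $\epsilon$-greedy play with a fixed exploration rate and to softmax play with bounded logits, whatever estimator is used.
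\end{remark}

\begin{remark}[Best responses to fixed opponents]
Take $\eta_1=0$ and $\eta_j=1$ for $j\ge2$. The task is then to best-respond to opponents who are known to play uniformly at random, and $\Gamma_k=(\prod_{j\ge2}A_j)^{1-1/k}$. For TV balls and $H=2$, this takes $(\prod_{j\ge2}A_j)^{1-\Theta(\varepsilon)}$ samples, up to polynomial factors. For example, with binary actions and $\rho=1/2$ we have $\theta=1/2$, $E_1=1/8$, and $E_2=1/32$. Thus $O(\log m)$ samples suffice for $\varepsilon>1/8$, while the cost is $2^{m/2}$ up to polynomial factors for $1/32<\varepsilon<1/8$.
\end{remark}

\begin{remark}[Where the uncertainty set is attached]
One could instead center an uncertainty set at the averaged row $\sum_yK(y\mid a)P_h(\cdot\mid s,y)$. The algorithm of~\cite{wang} learns that game unchanged in the TV case. It is a different game: in the example of the introduction, it rates both actions at about zero. Our results concern the standard model, whose sets describe errors in the dynamics of the action that is actually executed.
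\end{remark}

\section{Proof overview}\label{sec:overview}

\textbf{Step 1: a $k$-fold repetition costs $\Gamma_k$ queries.}
With a Poisson number of queries, the counts of different executed actions are independent. Algorithm~\ref{alg:repeat} thins them so that the odds of marking $y$ are proportional to $K(y\mid c)^k$. A unique mark then has law $K^{[k]}(\cdot\mid c)$, and it appears with constant probability. The converse must handle a learner that aims at clusters of partial repetitions. For every possible intention and every $j\le k$, we track a weighted count of the actions already seen $j$ times. The drift of each count at level $j$ is controlled by the largest count at level $j-1$. A union bound over intentions then shows that adaptivity gains at most a factor of order $\Lambda_k$ (Appendix~\ref{app:repeat}).

\textbf{Step 2: $k$ repetitions determine the backup to within $E_k$.}
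The means of statistics of $k$ successors are exactly the polynomials of degree at most $k$ in the row. By duality, there are two priors on rows that $k-1$ successors cannot distinguish and whose mean backups differ by $2E_{k-1}$ (Appendix~\ref{app:approx}).

\textbf{Step 3: from backups to equilibria.}
For the upper bound, the bias affects a deviation only when the deviation changes the executed action, and the penalty caps this effect at $2\theta\beta L$. For the lower bound, we give the better prior to one hidden action of one player. Without a $k$-fold repetition the learner can only guess this action, and it loses $2\theta E_{k-1}$ (Appendix~\ref{app:main}). The unperturbed criterion needs a further argument, because the output may concentrate on the few rows that were observed. We prevent this either with many decoy actions (Appendix~\ref{app:dichotomy}) or with priors whose backups are separated pointwise (Appendix~\ref{app:tv}).

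\section{Conclusion}\label{sec:conclusion}

Removing the curse of multiagency from $(s,a)$-rectangular robust games depends on the ability to repeat a joint action. Under independent trembles, only post-processing sets remain free of the curse. For all other sets, the cost is set by a R\'enyi entropy of the noise, whose order is the polynomial degree needed to approximate the backup.

\textbf{Limitations and future work.}
The accuracy thresholds are exact only for $\Gap_\eta$ and $H=2$. For longer horizons, those of the upper and lower bounds differ by a factor of order $H^2/\theta$. We have not optimized the polynomial factors, and the constant $B$ may grow quickly with $k$. The sampler uses known, uniform trembles, whereas the collision bound holds for any noise kernel. Finally, the hard kernels are unstructured, and it is open which structural assumptions restore polynomial sample complexity.

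\clearpage
\appendix

\section*{Organization of the appendix}
Appendices~\ref{app:repeat} and~\ref{app:approx} treat the sequences $\Gamma_k$ and $E_k$. Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}. Appendices~\ref{app:dichotomy} and~\ref{app:tv} prove Theorems~\ref{thm:dichotomy} and~\ref{thm:tv}.

\section{The cost of repeating a joint action}\label{app:repeat}

\begin{lemma}[Exact repetition]\label{lem:repeat}
Algorithm~\ref{alg:repeat} is well defined. Its output satisfies $y\sim K(\cdot\mid a)$, and given $y$, the $k$ successors are independent draws from $P_h(\cdot\mid s,y)$. It makes at most $4k\Gamma_k$ queries in expectation.
\end{lemma}

\begin{proof}
\emph{Step 1. The kernel $K'$ exists.}
A tremble kernel on $A$ actions is determined by the ratio $t\in[0,1]$ of an off-diagonal entry to a diagonal entry. Its rate is $At/(1+(A-1)t)$, which increases with $t$. Raising the entries to the power $k$ and normalizing replaces $t$ by $t^k\le t$. Thus $K^{[k]}$ is a product of tremble kernels with rates $\eta_i^{[k]}\le\eta_i$. Two successive trembles with rates $\alpha$ and $\alpha'$ form a tremble with rate $1-(1-\alpha)(1-\alpha')$. We let $K'$ have rates $\eta_i'\in[0,1]$ that solve $(1-\eta_i')(1-\eta_i^{[k]})=1-\eta_i$.

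\emph{Step 2. The marking probabilities are at most one.}
Fix $c$ and $y$, and put $t\coloneqq\Gamma_kK(y\mid c)\le1$. A $\Poi(kt)$ count is obtained from a $\Poi(k)$ count by keeping each point with probability $t$. At least $k$ points remain if there were at least $k$ and the first $k$ are kept. Since $k$ is a median of $\Poi(k)$~\cite{choi},
\[
 \Prob\{\Poi(kt)\ge k\}\ge t^k\,\Prob\{\Poi(k)\ge k\}\ge t^k/2=o(y).
\]

\emph{Step 3. The law of the output.}
Given $c$, the counts of the executed actions in one trial are independent, with laws $\Poi(k\Gamma_kK(y\mid c))$. The actions are therefore marked independently, with probabilities $o(y)/(1+o(y))$. Hence
\[
 \Prob\{y\text{ is the only marked action}\mid c\}=\frac{o(y)}{\prod_{y'}(1+o(y'))}.
\]
This is proportional to $K^{[k]}(y\mid c)$, so the output has that law given $c$. By Step~1, its unconditional law is $K(\cdot\mid a)$. The marks do not depend on the successors, so the returned successors are independent draws from the row of $y$.

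Finally, $\sum_yo(y)=1/2$, so each trial succeeds with probability at least $\frac12e^{-1/2}>\frac14$. Wald's identity gives the bound on the number of queries.
\end{proof}

\begin{lemma}[Adaptive collision bound]\label{lem:birthday}
Let $k\ge2$ and $0<\Gamma\le|\cA|$. Let $W$ be a Markov kernel from $\cA$ to a finite set such that $\|W(\cdot\mid a)\|_k\le1/\Gamma$ for all $a$. Let $a_1,\dots,a_N$ be chosen adaptively, and let $y_t$ have law $W(\cdot\mid a_t)$ given the past and $a_t$. Then the probability that some value occurs $k$ times among $y_1,\dots,y_N$ is at most $2N\Lambda_k/\Gamma$.
\end{lemma}

\begin{proof}
We may assume that $N\ge1$ and $N\Lambda_k/\Gamma\le1/2$. Put $w_a(y)\coloneqq\Gamma W(y\mid a)\in[0,1]$, and let $n_t(y)$ be the number of occurrences of $y$ up to time $t$. With the convention $0^0=1$, define
\[
 \Phi_j^t(a)\coloneqq\sum_{y:\,n_t(y)\ge j}w_a(y)^{k-j},\qquad 0\le j\le k .
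\]
Then $\Phi_0^t(a)\le1$, and $\Phi_k^t(a)$ counts the values seen at least $k$ times. For $j\ge1$, the process $\Phi_j^t(a)$ starts at zero and has the increments $\ind{n_{t-1}(y_t)=j-1}\,w_a(y_t)^{k-j}\in[0,1]$. Given the past and $a_t$, the mean increment is at most
\begin{equation}\label{eq:drift}
 \frac1\Gamma\sum_{y:\,n_{t-1}(y)\ge j-1}w_{a_t}(y)\,w_a(y)^{k-j}
 \le\frac1\Gamma\max_{a'}\Phi_{j-1}^{t-1}(a').
\end{equation}
Here we used $xz^r\le(x^{r+1}+rz^{r+1})/(r+1)$ with $r=k-j$.

Let $\tau$ be the first time at which $\Phi_j^t(a)>\Lambda_k$ for some $a$ and some $1\le j\le k-1$. Since $\Lambda_k\ge1$, the right-hand side of~\eqref{eq:drift} is at most $\Lambda_k/\Gamma$ for all $t\le\tau$ and $1\le j\le k$. Using $e^x\le1+2x$ on $[0,1]$, we obtain
\[
 \E\exp\bigl(\Phi_j^{\tau\wedge N}(a)\bigr)\le(1+2\Lambda_k/\Gamma)^N\le e .
\]
Markov's inequality and a union bound over $(j,a)$ give
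\[
 \Prob\{\tau\le N\}\le k|\cA|\,e^{1-\Lambda_k}=\frac{e}{k^2|\cA|^2}\le\frac1\Gamma\le\frac{N\Lambda_k}{\Gamma}.
\]
Summing the drifts for $j=k$ gives $\E\,\Phi_k^{\tau\wedge N}(a)\le N\Lambda_k/\Gamma$. If some value occurs $k$ times, then either $\tau\le N$ or $\Phi_k^{\tau\wedge N}(a)\ge1$. Adding the two probabilities proves the lemma.
\end{proof}

\section{The robust backup and its polynomial approximation}\label{app:approx}

Because the graph of $\cU$ is compact and convex, $p\mapsto\rob(p,u)$ is convex and lower semicontinuous. A finite function with these properties is continuous on a simplex~\cite[Theorem~10.2]{rockafellar}. The backup is also $1$-Lipschitz in $u$ for the maximum norm. It is therefore jointly continuous, and the extrema that define $E_k$ are attained.

We say that two probability measures on $\Delta(\cS)$ \emph{agree to order $k$} if they give the same mean to every polynomial of degree at most $k$.

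\begin{lemma}[Estimators and matching priors]\label{lem:approx}
For every $k\ge1$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a $(k,E_k,B)$-estimator with $B$ depending only on $k$ and $S$. Moreover, $E_k\to0$ as $k\to\infty$.
\item There are $u\in[0,1]^{\cS}$ and priors $\mu_0,\mu_1$ that agree to order $k$ such that
\[
 \int\rob(p,u)\,d\mu_1(p)-\int\rob(p,u)\,d\mu_0(p)=2E_k .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the linear map that sends $\phi:\cS^k\to\mathbb R$ to the function $p\mapsto\E_{p^{\otimes k}}\phi$ on the simplex. Its image is the space of polynomials of degree at most $k$, because the monomial $p(s_1)\cdots p(s_j)$ is the image of $\ind{X_1=s_1,\dots,X_j=s_j}$. Both spaces have finite dimension, so the map has a bounded linear right inverse. We have $E_k\le1/2$, so a best approximating polynomial is bounded by $2$ on the simplex. Applying the right inverse to it gives $\phi_u$.

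For the limit, let $\widehat p$ be the empirical distribution of $k$ samples from $p$. Then $\E\,\rob(\widehat p,u)$ is a polynomial of degree at most $k$ in $p$. It converges to $\rob(p,u)$ uniformly in $(p,u)$, because $\E\|\widehat p-p\|_1\le\sqrt{S/k}$ and $\rob$ is uniformly continuous on $\Delta(\cS)\times[0,1]^{\cS}$.

(b) If $E_k=0$, take $\mu_0=\mu_1$. Otherwise let $u$ attain the maximum in the definition of $E_k$. By the Hahn--Banach and Riesz representation theorems, there is a signed measure $\zeta$ of total variation one that annihilates the polynomials of degree at most $k$ and satisfies $\int\rob(p,u)\,d\zeta(p)=E_k$. It annihilates the constants, so its positive and negative parts both have mass $1/2$. Take $\mu_1=2\zeta^+$ and $\mu_0=2\zeta^-$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}}\label{app:main}

\subsection{The upper bound}

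We use the following regret bound. It is obtained by adding the two inequalities of~\cite[Lemma~B.3]{wang}, which builds on~\cite{neu}.

\begin{lemma}[EXP3-IX]\label{lem:ix}
Consider $A\ge2$ actions, $\Lambda\ge\log A$, and the update in line~7 of Algorithm~\ref{alg:local}, with $\gamma=\sqrt{\Lambda/(AT)}$ and a uniform initial strategy. Let the loss vectors $z_t\in[0,1]^A$ and the played actions $I_t$ be adapted to a filtration $(\cF_t)$. Suppose that, given $\cF_{t-1}$, the action $I_t$ has law $x_t$ and is independent of $z_t$. Put $\bar z_t\coloneqq\E[z_t\mid\cF_{t-1}]$. Then, with probability at least $1-(2A+3)e^{-\Lambda}$, for all actions $b$,
\[
 \sum_{t=1}^T\bigl(\langle x_t,\bar z_t\rangle-\bar z_t(b)\bigr)\le5\sqrt{AT\Lambda}+\Lambda+\sqrt{2T\Lambda}.
\]
\end{lemma}

For $T\ge\Lambda$, the right-hand side is at most $8\sqrt{AT\Lambda}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
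Fix a run of Algorithm~\ref{alg:local} at $(h,s)$ and condition on everything before it. By the clipping, $v_i=U_{i,h+1}\in[0,L]^{\cS}$. Put $g_i(a)\coloneqq Q_{i,h}[v_i](s,a)\in[0,L+1]$, $\beta_h\coloneqq\beta L$, and $\xi_0\coloneqq\xi/(3H)$. Define
\[
 C_{i,h}(s)\coloneqq\E_{a\sim\pi_h(\cdot\mid s)}g_i(a),\qquad
 M_{i,h}(s)\coloneqq\max_b\E_{a\sim\pi_h(\cdot\mid s)}g_i(b,a_{-i}).
\]
We extend payoffs to mixed strategies by taking expectations.

\emph{Step 1. The bias.}
By Lemma~\ref{lem:repeat}, the mean of $\widehat g_{i,t}$ given the past and $a_t=a$ is
\[
 \bar g_i(a)=g_i(a)+\sum_yK(y\mid a)\,d_i(y),
\]
where $d_i(y)$ is the bias of the scaled estimator at the row of $y$, and $|d_i(y)|\le\beta_h$. For $b\ne a_i$, the distributions $K(\cdot\mid a)$ and $K(\cdot\mid b,a_{-i})$ are at $\ell_1$ distance $2(1-\eta_i)$. Therefore
\begin{equation}\label{eq:bias}
 g_i(b,a_{-i})-g_i(a)\le\bar g_i(b,a_{-i})-\bar g_i(a)+\lambda_i\ind{a_i\ne b}.
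\end{equation}

\emph{Step 2. Deviations.}
For the analysis, draw in each round a table with one potential output of \textsc{Repeat} for every $a\in\cA$, independently of $a_t$ and of the past, and give the algorithm the entry of $a_t$. This does not change the law of the run. Let $z_{i,t}(b)$ be the loss that lines~5 and~6 would compute if player~$i$ had drawn $b$, using the entry of $(b,a_{-i,t})$. It lies in $[0,1]$, because $|\widehat g_{i,t}|\le1+BL\le BH$ and $0\le\lambda_i\le2H$. Given the past, the vector $z_{i,t}$ is independent of $a_{i,t}$, and
\[
 \bar z_{i,t}(b)=\frac{BH-\bar g_i(b,x_{-i,t})+\lambda_ix_{i,t}(b)}{4BH}.
\]
By Lemma~\ref{lem:ix} and~\eqref{eq:parameters}, except with probability $(2A_i+3)e^{-\Lambda}$, every $b$ satisfies
\[
 \frac1T\sum_t\Bigl[\bar g_i(b,x_{-i,t})-\bar g_i(x_t)-\lambda_ix_{i,t}(b)+\lambda_i\|x_{i,t}\|_2^2\Bigr]
 \le32BH\sqrt{\frac{A_i\Lambda}{T}}\le\xi_0 .
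\]
Now average~\eqref{eq:bias} over $a\sim x_t$ and over $t$. The indicator has mean $1-x_{i,t}(b)$ under $x_t$, and $\|x_{i,t}\|_2^2\ge1/A_i$. We obtain
\begin{equation}\label{eq:deviation}
 M_{i,h}(s)-C_{i,h}(s)\le\lambda_i(1-1/A_i)+\xi_0\le2\theta\beta_h+\xi_0 .
\end{equation}

\emph{Step 3. Values.}
The martingale differences $\widehat g_{i,t}-\bar g_i(x_t)$ are bounded by $2BH$. By the Azuma--Hoeffding inequality, their average is at most $2BH\sqrt{2\Lambda/T}\le\xi_0$ in absolute value, except with probability $2e^{-\Lambda}$. Clipping does not increase the distance to $C_{i,h}(s)\in[0,L+1]$, so
\begin{equation}\label{eq:value}
 |U_{i,h}(s)-C_{i,h}(s)|\le\beta_h+\xi_0 .
\end{equation}
Since $2A_i+5\le5A_*$, a union bound shows that~\eqref{eq:deviation} and~\eqref{eq:value} hold for all players and all runs with probability at least $1-\delta$.

\emph{Step 4. Propagation.}
At the last stage, $V^\dagger_{i,H}\le U_{i,H}=V^\pi_{i,H}$. If $v\le v'+c$, then $Q_{i,h}[v]\le Q_{i,h}[v']+c$. By~\eqref{eq:deviation} and~\eqref{eq:value}, we have $U_{i,h}\le C_{i,h}+\beta_h+\xi_0$ and $M_{i,h}\le U_{i,h}+3\beta_h+2\xi_0$. Backward induction therefore gives
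\[
 U_{i,2}\le V^\pi_{i,2}+\sum_{h=2}^{H-1}(\beta_h+\xi_0),\qquad
 V^\dagger_{i,2}\le U_{i,2}+\sum_{h=2}^{H-1}(3\beta_h+2\xi_0).
\]
The same two sums bound $C_{i,1}-V^\pi_{i,1}$ and $V^\dagger_{i,1}-M_{i,1}$, respectively. Adding~\eqref{eq:deviation} for $h=1$ and using $\beta_h=\beta(H-h)$ yields
\[
 \Gap_\eta(\pi)\le2\theta\beta_1+4\sum_{h=2}^{H-1}\beta_h+3H\xi_0=2(H-1)(H-2+\theta)\beta+\xi .
\]
There are fewer than $SHT$ calls to \textsc{Repeat}, so Lemma~\ref{lem:repeat} gives the number of queries.
\end{proof}

\subsection{The lower bound}

All lower bounds use one construction. Given priors $\mu_0$ and $\mu_1$, a \emph{planted table} is a random family of rows $(p_y)_{y\in\cA}$. First a hidden action $b^\star$ is drawn uniformly from $\cA_1$. Then the rows are drawn independently, with $p_y\sim\mu_1$ if $y_1=b^\star$ and $p_y\sim\mu_0$ otherwise. A lower bound on the expected gap in a random game implies the same bound for some fixed game. We include the learner's internal randomness in its transcript.

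\begin{lemma}[The hidden action stays hidden]\label{lem:hidden}
Let $k\ge2$, and let $\mu_0,\mu_1$ agree to order $k-1$. Consider a game in which some pairs $(h,s)$ carry independent planted tables and everything else is fixed. Given a transcript in which no joint action was executed $k$ times, the hidden actions are uniform. Given also the hidden actions, the rows that were not sampled have their prior laws. Consequently, if a learner computes $\sigma\in\Delta(\cA_1)$ from at most $N$ queries, then each hidden action $b^\star$ satisfies
\[
 \E\,\sigma(b^\star)\le\frac1{A_1}+\frac{2N\Lambda_k}{\Gamma_k}.
\]
\end{lemma}

\begin{proof}
Fix the learner's randomness and the hidden actions. The likelihood of a transcript is a product of factors $K(y_t\mid a_t)$ and of transition probabilities of the sampled rows. It does not involve the other rows, which therefore keep their prior laws. After integrating out the rows, a planted row with observed successors $X_1,\dots,X_j$ contributes $\int p(X_1)\cdots p(X_j)\,d\mu(p)$, where $\mu$ is $\mu_0$ or $\mu_1$. For $j\le k-1$, this number is the same under both priors. The likelihood thus does not depend on the hidden actions, and their posterior is uniform. On such transcripts, $\sigma(b^\star)$ has conditional mean $1/A_1$. Lemma~\ref{lem:birthday}, with $W=K$ and $\Gamma=\Gamma_k$, bounds the probability of all other transcripts.
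\end{proof}

The \emph{planted game} for $(u,\mu_0,\mu_1)$ has a planted table at stage~$1$ and a fixed state $s_0$, and arbitrary fixed rows elsewhere. Its only nonzero reward is $r_{1,2}(s,y)=u(s)$. Hence $V^\pi_{1,2}=V^\dagger_{1,2}=u$ for every policy, with or without trembles. In this game, $\sigma$ denotes the marginal of $\pi_1(\cdot\mid s_0)$ on $\cA_1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Relabel the players so that player~1 attains the maximum in $\theta$. Take the planted game for the triple of Lemma~\ref{lem:approx}(b) at order $k-1$. Put $\Delta\coloneqq2E_{k-1}\le1$ and $v_0\coloneqq\int\rob(p,u)\,d\mu_0(p)$. The payoff of player~1 at $s_0$, and its mean given $b^\star$, are
\[
 G(a)\coloneqq\sum_yK(y\mid a)\,\rob(p_y,u),\qquad \bar G(a)\coloneqq v_0+\Delta\,K_1(b^\star\mid a_1).
\]
Let $Z\coloneqq\max_a|G(a)-\bar G(a)|$. Given $b^\star$, the variables $\rob(p_y,u)\in[0,1]$ are independent. By Hoeffding's lemma, $G(a)-\bar G(a)$ is sub-Gaussian with variance proxy $\frac14\sum_yK(y\mid a)^2=1/(4\Gamma_2^2)$. The maximal inequality for sub-Gaussian variables, together with $\Gamma_2^2\ge\Gamma_k$, gives
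\begin{equation}\label{eq:Z}
 2\,\E Z\le\frac{\sqrt{2\log(2|\cA|)}}{\Gamma_2}\le\sqrt{\frac{\Lambda_k}{\Gamma_k}}.
\end{equation}
Since $\bar G(b^\star,a_{-1})-\bar G(a)=\Delta(1-\eta_1)\ind{a_1\ne b^\star}$, the deviation to $b^\star$ shows that every policy satisfies
\[
 \Gap_\eta(\pi)\ge\Delta(1-\eta_1)\bigl(1-\sigma(b^\star)\bigr)-2Z .
\]
Put $x\coloneqq N\Lambda_k/\Gamma_k$. Lemma~\ref{lem:hidden} and~\eqref{eq:Z} give $\E\Gap_\eta(\pi)\ge\theta\Delta-2x-\sqrt x$. This proves the claim when $x\le1$. When $x>1$, the claimed bound is negative.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

The lower bound in~(i) follows from Theorem~\ref{thm:main}(ii), which gives $N_\eta(\varepsilon)\ge(2\theta E_{k-1}-\varepsilon)^2\Gamma_k/(9\Lambda_k)$.

For the upper bounds, let $k$ be such that $\kappa\coloneqq\varepsilon-2(H-1)(H-2+\theta)E_k>0$. Run the algorithm with the estimator of Lemma~\ref{lem:approx}(a), with $\xi=\kappa/3$, and with $\delta=\kappa/(3H)$. Stop and return an arbitrary policy if it is about to exceed $4k\Gamma_kSHT/\delta$ queries. By Markov's inequality, this happens with probability at most $\delta$. Every gap is at most $H$, so the expected gap is at most $\varepsilon-\kappa+\xi+2\delta H=\varepsilon$.

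For $H=2$, the condition $\kappa>0$ reads $\varepsilon>2\theta E_k$, which proves~(i). For any $H$, it holds for large $k$ because $E_k\to0$. Since $\Gamma_k\le\Gamma_\infty$, this proves~(ii) for $N_\eta$. For $N_0$, simulate an exact query by repeating a trembling query until $y=a$, at an expected cost of $\Gamma_\infty$. Run the algorithm for zero tremble rates on the simulated queries, and truncate it in the same way. \qed

\section{Proof of Theorem~\ref{thm:dichotomy}}\label{app:dichotomy}

\emph{Step 1. The characterization.}
Let $\rob_{\mathrm{aff}}(p,u)\coloneqq\sum_sp(s)\rob(\delta_s,u)$. This is the minimum of $\sum_sq(s)u(s)$ over the compact convex set on the right-hand side of~\eqref{eq:post}. We have $E_1=0$ if and only if $\rob=\rob_{\mathrm{aff}}$ for all $u\in[0,1]^{\cS}$. By shifting and scaling, this is equivalent to equality for all $u\in\mathbb R^{\cS}$. A compact convex set is determined by the minima of linear functions over it, so the condition is equivalent to~\eqref{eq:post}.

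\emph{Step 2. Part (i).}
If $E_1=0$, then $\phi_u(x)\coloneqq\rob(\delta_x,u)$ is a $(1,0,1)$-estimator. Theorem~\ref{thm:main}(i) with $\xi=\varepsilon$ gives the number of queries and the bound on $\Gap_\eta$.

The value of obeying $\pi K$ in the unperturbed game equals that of obeying $\pi$ in the trembling game. To compare deviations, fix $(i,h,s)$. Let $F(b)\in[0,H]$ be the payoff of executing $b$ exactly against the trembling opponents, with continuation $V^\dagger_{i,h+1}$. Intending $b$ earns at least $(1-\eta_i)F(b)\ge F(b)-\eta_iH$. By backward induction, the unperturbed best-response value against $\pi K$ exceeds $V^\dagger_{i,1}$ by at most $\eta_iH^2$.

\emph{Step 3. Part (ii).}
The bound on $N_\eta$ is Theorem~\ref{thm:main}(ii) with $k=2$. For $N_0$, choose $\bar p$ and $u\in[0,1]^{\cS}$ to maximize $\Delta\coloneqq\rob_{\mathrm{aff}}(\bar p,u)-\rob(\bar p,u)\le1$. By convexity, $0\le\rob_{\mathrm{aff}}-\rob\le\Delta$ on $\Delta(\cS)\times[0,1]^{\cS}$. The affine approximation $\rob_{\mathrm{aff}}-\Delta/2$ then shows that $\Delta\ge2E_1$.

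Let $\mu_0$ be the point mass at $\bar p$, and let $\mu_1$ be the law of $\delta_X$ with $X\sim\bar p$. These priors agree to order one. In their planted game, the deviation to $b^\star$ gives
\begin{equation}\label{eq:decoy}
 \Gap_0(\pi)\ge\sum_a\pi_1(a\mid s_0)\,\ind{a_1\ne b^\star}\bigl[\rob(p_{(b^\star,a_{-1})},u)-\rob(\bar p,u)\bigr].
\end{equation}
Let $\mathcal E$ be the event that the executed profiles $y_{-1}$ of the other players are pairwise distinct. The kernel from $a$ to $y_{-1}$ has rows of $\ell_2$ norm at most $\sqrt{A_1}/\Gamma_2$. For a learner with at most $N$ queries, Lemma~\ref{lem:birthday} gives $\Prob(\mathcal E)\ge1-2N\Lambda_2\sqrt{A_1}/\Gamma_2$.

Condition on a transcript in $\mathcal E$ and fix $a$. By Lemma~\ref{lem:hidden}, $b^\star$ is uniform. There is at most one $b$ for which the row $(b,a_{-1})$ was sampled, and if $b^\star=b$, the bracket in~\eqref{eq:decoy} is at least $-1$. For every other value of $b^\star$, the row has its prior law $\mu_1$, and the bracket has conditional mean $\Delta$. At least $A_1-2$ of these values differ from $a_1$. The conditional mean of the right-hand side of~\eqref{eq:decoy} is therefore at least
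\[
 \frac{(A_1-2)\Delta-1}{A_1}\ge\Delta-\frac3{A_1}\ge E_1 .
\]
The gap is nonnegative outside $\mathcal E$, so $\E\Gap_0(\pi)\ge E_1\Prob(\mathcal E)$. An expected gap of at most $E_1/2$ thus requires $N\ge\Gamma_2/(4\Lambda_2\sqrt{A_1})$.

\emph{Step 4. The examples.}
The $f$-divergence of $q$ from $\delta_s$ is $f(q(s))+(1-q(s))f'(\infty)$, which depends only on $q(s)$. The ball $\cU(\delta_s)$ is closed and convex and contains $\delta_s$. It therefore equals $\{q:q(s)\ge1-\tau\}=(1-\tau)\delta_s+\tau\Delta(\cS)$, for some $\tau$ that does not depend on $s$. Then~\eqref{eq:post} states precisely that $\cU(p)=(1-\tau)p+\tau\Delta(\cS)$. For Kullback--Leibler and $\chi^2$ balls, $f'(\infty)=\infty$ forces $\tau=0$, whereas the ball around an interior point is not a singleton.

Contamination sets satisfy~\eqref{eq:post} by inspection. An $\infty$-Wasserstein ball consists of the laws obtained by moving each successor by at most the radius, which is again~\eqref{eq:post}. For a $1$-Wasserstein ball of radius $\rho$ and a metric $d$, take $u=d(\cdot,s_0)$ with $s_0$ an endpoint of a diameter. Then $\rob(p,u)=(\sum_sp(s)u(s)-\rho)_+$. Indeed, $u$ is nonnegative and $1$-Lipschitz, and mixing $p$ with $\delta_{s_0}$ attains this value. The function is not affine when $0<\rho<\max u$. TV balls are the case of the discrete metric. \qed

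\section{Proof of Theorem~\ref{thm:tv}}\label{app:tv}

We use the tail formula for the TV backup~\cite[Lemma~A.1]{wang}:
\begin{equation}\label{eq:tail}
 \rob(p,u)=\min u+\int_{\min u}^{\max u}\bigl(p\{s:u(s)>t\}-\rho\bigr)_+\,dt .
\end{equation}

\subsection{Thresholds}

Replace $(z-\rho)_+$ in~\eqref{eq:tail} by its best polynomial approximation of degree at most $k$. The result is a polynomial of degree at most $k$ in $p$. For $u\in[0,1]^{\cS}$, its error is at most the univariate error. Conversely, let $u$ be the indicator of a state $s$, and let $p=z\delta_s+(1-z)\delta_{s'}$ for another state $s'$. Then $\rob(p,u)=(z-\rho)_+$, and every polynomial in $p$ restricts to a polynomial in $z$ of no larger degree. The two errors are therefore equal.

The best affine error of a convex function on an interval is half its largest distance from its chord. This gives $2E_1=\rho(1-\rho)$. Bernstein's theorem~\cite{bernstein} states that, for $|c|<1$, the best degree-$k$ error for $|t-c|$ on $[-1,1]$ is $(\beta_{\mathrm B}\sqrt{1-c^2}+o(1))/k$. With $t=2z-1$ and $c=2\rho-1$, we have $(z-\rho)_+=\frac14(t-c)+\frac14|t-c|$ and $\sqrt{1-c^2}=2\sqrt{\rho(1-\rho)}$. This proves~(i).

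\subsection{Dominant actions}

Let $u$ take the values $0,\frac12,1$ on three states and the value $0$ elsewhere, and consider rows supported on these three states. With $z_1\coloneqq p\{u\ge\frac12\}$ and $z_2\coloneqq p\{u=1\}$, formula~\eqref{eq:tail} reads
\[
 2\rob(p,u)=(z_1-\rho)_++(z_2-\rho)_+,\qquad0\le z_2\le z_1\le1 .
\]
We construct priors that agree to order $k-1$ such that every backup on the support of $\mu_1$ exceeds every backup on the support of $\mu_0$ by at least $\Delta_k$. In their planted game, $b^\star$ dominates the other actions by $\Delta_k$, so $\Gap_0(\pi)\ge\Delta_k(1-\sigma(b^\star))$. Lemma~\ref{lem:hidden} then gives $\E\Gap_0(\pi)\ge\Delta_k(\frac12-2N\Lambda_k/\Gamma_k)$, which proves~(ii).

\emph{The case $k=2$.}
The rows $(0,1,0)$ and $(\frac{1-\rho}2,0,\frac{1+\rho}2)$ both have the backup $(1-\rho)/2$. Let $\mu_1$ give weight $2\rho/(1+\rho)$ to the second and the remaining weight to the first. Let $\mu_0$ be the point mass at the mean of $\mu_1$. This mean has $z_2=\rho$ and $z_1-\rho=(1-\rho)/(1+\rho)$. Its backup is therefore smaller by $\rho(1-\rho)/(2+2\rho)\ge\rho(1-\rho)/4$.

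\emph{General $k$.}
Use the affine coordinates $\alpha\coloneqq z_1-(1+\rho)/2$ and $\alpha'\coloneqq\alpha+z_2-\rho$. For small $c>0$, every point $(\alpha,\alpha')$ of the square $\Sigma\coloneqq[-c,c]^2$ is a row with $z_1>\rho$, and on $\Sigma$ we have
\[
 2\rob(p,u)=\tfrac{1-\rho}{2}+\max\{\alpha,\alpha'\}.
\]
For integers $n\ge1/c$, let $\Sigma_-$ and $\Sigma_n$ be the subsets of $\Sigma$ on which the maximum is at most $0$ and at least $1/n$, respectively. The moment vectors of order at most $k-1$ of the probability measures on each of these sets form a compact convex set. If the two moment sets meet for some $n$, we obtain the required priors with $\Delta_k=1/(2n)$.

Suppose that they never meet. By strict separation, for each $n$ there is a polynomial of degree at most $k-1$ that is negative on $\Sigma_-$ and positive on $\Sigma_n$. Normalize the coefficient vectors and pass to a convergent subsequence. The limit is a nonzero polynomial $f$ with $f\le0$ on $\Sigma_-$ and $f\ge0$ on $\Sigma\setminus\Sigma_-$.

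Write $f=\alpha^j\tilde f$, where $\tilde f(0,\cdot)$ is not identically zero. Choose $t_-<0<t_+$ in $(-c,c)$ with $\tilde f(0,t_\pm)\ne0$. On the line $\alpha'=t_-$, the polynomial $f$ changes sign at $\alpha=0$, so $j$ is odd. On the line $\alpha'=t_+$, it is nonnegative on both sides of $\alpha=0$, so $j$ is even. This contradiction completes the construction.

\subsection{Long horizons}

Call two of the states $0$ and $1$. Player~1 earns $0$ in state $0$ and $1$ in every other state, and the other players earn nothing. Every state other than $0$ moves to state $1$. Each pair $(h,0)$ with $h<H$ carries an independent planted table with a hidden action $b^\star_h$. Its rows are supported on $\{0,1\}$, and we identify a row with the probability $p_{h,y}$ of moving to state $1$. Under $\mu_0$ this probability equals $\rho$. Under $\mu_1$ it equals $1$ with probability $\rho$ and $0$ otherwise. These priors agree to order one.

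Put $\Delta\coloneqq\rho(1-\rho)$ and
\[
 G_h(a)\coloneqq\sum_yK(y\mid a)(p_{h,y}-\rho)_+,\qquad
 Z\coloneqq\max_{h<H,\,a}\bigl|G_h(a)-\Delta K_1(b^\star_h\mid a_1)\bigr| .
\]
Applying~\eqref{eq:Z} at each stage gives $\E Z\to0$ as $m\to\infty$.

\emph{Step 1. Reduction to a two-state chain.}
For the output $\pi$, let $q_h\coloneqq\E_{a\sim\pi_h(\cdot\mid0)}G_h(a)\le1-\rho$ and $w_h\coloneqq V^\pi_{1,h}(1)-V^\pi_{1,h}(0)$. Then $w_H=1$, and by~\eqref{eq:tail} and backward induction,
\[
 V^\pi_{1,h}(0)=V^\pi_{1,h+1}(0)+q_hw_{h+1},\qquad w_h=1+(1-\rho-q_h)w_{h+1}\in[0,H].
\]
The robust value is thus the ordinary value of a chain that moves from $0$ to $1$ with probability $q_h$ and from $1$ to $0$ with probability $\rho$. The same holds, with numbers $q'_h$, for the deviation that intends $b^\star_h$ at stage $h$. Let $\zeta_h$ be the probability that this second chain, started at $0$, is in state $0$ at stage $h$. Telescoping the difference of the two values gives
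\[
 \Gap_\eta(\pi)\ge\sum_{h<H}\zeta_h\,(q'_h-q_h)\,w_{h+1}.
\]

\emph{Step 2. Bounds on the three factors.}
Let $\sigma_h$ be the marginal of $\pi_h(\cdot\mid0)$ on $\cA_1$. Then $q'_h-q_h\ge\Delta(1-\eta)(1-\sigma_h(b^\star_h))-2Z$. On the event $\{Z\le\rho^2\}$, we have $q_h,q'_h\le\rho\le1/2$. Hence $\zeta_{h+1}\ge(1-\rho)\zeta_h+\rho(1-\zeta_h)$, and $\zeta_h\ge1/2$ by induction. On the same event,
\[
 w_{h+1}\ge\sum_{j=0}^{H-h-1}(1-2\rho)^j\ge\frac{1-e^{-2\rho(H-h)}}{2\rho}\ge\frac14\min\{H-h,1/\rho\}.
\]
Therefore, on this event,
\[
 \Gap_\eta(\pi)\ge\frac{\Delta(1-\eta)}8\sum_{h<H}\min\{H-h,1/\rho\}\bigl(1-\sigma_h(b^\star_h)\bigr)-2H^2Z .
\]

\emph{Step 3. Expectations.}
The event $\{Z\le\rho^2\}$ has probability $1-o(1)$. The right-hand side above is bounded uniformly in $m$, and the gap is always nonnegative. Since $\Lambda_2=O(m)$, Lemma~\ref{lem:hidden} gives $\E\,\sigma_h(b^\star_h)\le1/A_1+o(1)$. Finally, $\Delta\ge\rho/2$ and
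\[
 \sum_{n=1}^{H-1}\min\{n,1/\rho\}\ge\sum_{n=1}^{H-1}\frac nH\min\{H,1/\rho\}\ge\frac H4\min\{H,1/\rho\}.
\]
Together these give $\E\Gap_\eta(\pi)\ge\frac{\theta}{64}\min\{\rho H^2,H\}-o(1)$, which proves~(iii). \qed

\end{document}
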